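# A critical degree for learning time-scales in two-layer neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide two-layer network whose first layer does not move is a kernel method, and it needs a time proportional to $d^j$ to fit degree $j$ in dimension $d$. When $d\to\infty$ first, Berthier, Montanari and Zhou proposed a different hierarchy, governed by the ratio $\varepsilon$ between the learning rates of the two layers. We study the competition between these mechanisms for infinitely wide networks, single-index targets and $\varepsilon=d^{-\alpha}$, $\alpha>2$.

For a generic link function, we prove that the risk follows the kernel staircase below a critical degree $k\approx\alpha$. It leaves that staircase at a sharp time of order $\varepsilon^{1/2}(d/\log d)^{(k-1)/2}$, whose constant we compute. The drop is caused by a polynomially small fraction of the neurons. When the target is one neuron with a standard activation, we obtain the entire learning curve, uniformly in time: all degrees from $k$ on are learnt together, in one logistic transition. Finally, for activations with geometrically decaying Hermite coefficients, we show that every plateau, for any link, sits at a critical value of a finite-dimensional approximation problem.

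## 1 Introduction

There are at least three accounts of why the risk of a two-layer network decreases in steps.

1. *Kernel time scales.* The first layer stays near its initialization. Polynomials of increasing degree are fitted on time scales separated by powers of the dimension [GMMM21, GMY22].
2. *Feature-learning time scales.* The first layer turns towards the target. In infinite dimension, with a second layer trained $1/\varepsilon$ times faster, degree $k$ is conjectured to be learnt at time $\varepsilon^{1/(2k)}$, within a window $\varepsilon^{1/(k+1)}$ [BMZ23].
3. *Small sub-networks.* The flow slows down near critical points of networks with few distinct neurons [SS95, FA00].

Berthier, Montanari and Zhou [BMZ23] stress that these accounts rest on different mechanisms, and they ask about scalings other than theirs. In their model, the first two accounts correspond to the two orders of the limits $\varepsilon\to0$ and $d\to\infty$. Neither order tells us which mechanism learns a given degree when both are available.

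We take the limits together, with $\varepsilon=d^{-\alpha}$. Both layers follow gradient flow from a random initialization, without noise or regularization. We prove three results.

**The kernel regime has a critical degree and a sharp lifetime** (Theorem 1). Degrees $j<\alpha-1$ are learnt exactly as by a kernel method. Before the kernel reaches the next degree, the neurons in the tail of the initialization escape and the risk drops. At that moment the mean squared displacement of the first layer is still $o(1/d)$.

**Beyond the critical degree the hierarchy can collapse** (Theorem 2). For a ReLU, softplus, GELU, tanh or sigmoid neuron, one formula gives the risk at all times. It consists of kernel steps, arbitrarily many if $\alpha$ is large, followed by a single transition to zero. The training time is a sawtooth function of $\alpha$, so a slightly faster second layer can slow learning by a factor close to $d$.

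**All plateaus have the same form** (Theorem 3). For a class of analytic activations, their levels are critical values for approximation by a polynomial plus finitely many neurons. This covers the plateaus of all three accounts.

The main difficulty is feedback. The escaped neurons carry polynomially large weights and perturb the low-degree residuals. Those residuals must stay polynomially small for further neurons to escape on schedule. Grönwall estimates lose exponential factors on the relevant time scale, so we use the stability of the kernel formed by the remaining neurons.

Our results have limits. They concern infinite width and the population risk. Theorems 1 and 2 do not cover $\alpha\le2$. For a general link we prove that the drop has macroscopic size, but not that it reaches zero.

Section 2 states the results and Section 3 reviews related work. Section 4 reduces the flow to the plane. Section 5 analyzes its time scales and proves Theorems 1 and 2. The lemmas and Theorem 3 are proved in the appendices.

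**Notations.** Limits are taken as $d\to\infty$. Constants $c,C>0$ do not depend on $d$, and error terms are uniform over the times and neurons considered. We write $f\asymp g$ if $cg\le f\le Cg$, and $f\sim g$ if $f/g\to1$. We set $[y]=1+|y|$.

## 2 Setting and critical degree

Let $x\sim\mathsf N(0,I_d)$, and let the target be $f_*(x)=\varphi(\langle u_*,x\rangle)$ with $u_*\in\mathbb S^{d-1}$. A neuron is a random pair $(a,u)\in\mathbb R\times\mathbb S^{d-1}$ with initial law $\mathrm P_A\otimes\mathrm{Unif}(\mathbb S^{d-1})$. We write $\mathsf E$ and $\mathsf P$ for expectation and probability over neurons. The network and its risk are
$$f_t(x)=\mathsf E[a(t)\sigma(\langle u(t),x\rangle)],\qquad \mathscr R(t)=\tfrac12\mathbb E_x\big[(f_*(x)-f_t(x))^2\big].$$
With $\Psi_t(u)=\mathbb E_x[(f_*-f_t)(x)\,\sigma(\langle u,x\rangle)]$, the infinite-width version of the projected gradient flow of [BMZ23] is
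$$\varepsilon\,\partial_ta=\Psi_t(u),\qquad \partial_tu=a\,(I_d-uu^\top)\nabla\Psi_t(u).\tag{1}$$
Let $\sigma_j,\varphi_j$ be the coefficients of $\sigma,\varphi$ in the orthonormal Hermite basis $(\mathrm{He}_j)$. Throughout, $\varepsilon=d^{-\alpha}$.

**Definition 1.** The *critical degree* is $k=\min\{j\ge\alpha-1:\sigma_j\ne0\}$.

Put $V_{\ge k}(s)=\sum_{j\ge k}\sigma_j\varphi_js^j$. Let $s_+$ be the first zero of $V_{\ge k}'$ in $(0,1)$, or $1$ if there is none. Define $s_-\in[-1,0)$ symmetrically. We use the following assumptions.

**A1.** $\mathrm P_A$ has compact support, and $\sum_jj(\sigma_j^2+\varphi_j^2)<\infty$.

**A2.** The critical degree exists, and $\sigma_j=0$ implies $\sigma_{j+2}=0$.

**A3.** $\varphi_k\neq0$. Moreover $V_{\ge k}''(s_\pm)\ne0$ if $|s_\pm|<1$, and $V'_{\ge k}(s_\pm)\ne0$ if $|s_\pm|=1$.

Assumption A3 is generic. Changing $\varphi_k$ adds a constant to the analytic function $V_{\ge k}'(s)/s^{k-1}$. Hence, with the other coefficients fixed, A3 fails for at most countably many values of $\varphi_k$.

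Set $\bar\varphi_0=\varphi_0-\sigma_0\mathsf E[a(0)]$ and $\bar\varphi_j=\varphi_j$ for $j\geq1$. Define
$$\mathscr R_{\rm low}(t)=\frac12\sum_{j<k}\bar\varphi_j^2\exp\Big(-\frac{2\,j!\,\sigma_j^2\,t}{\varepsilon d^j}\Big),\qquad \mathscr R_{\rm high}=\frac12\sum_{j\ge k}\varphi_j^2,\tag{2}$$
$$t_*=\frac{I_k\,\varepsilon^{1/2}}{\sqrt k\,|\sigma_k\varphi_k|}\Big(\frac{d}{(\alpha+k-1)\log d}\Big)^{\frac{k-1}2},\qquad I_k=\int_1^\infty\frac{\mathrm d\xi}{\xi^{k-1}\sqrt{\xi^2-1}}.\tag{3}$$

**Theorem 1** (Lifetime of the kernel regime). *Assume $\alpha>2$ and A1–A3. There are $c_0>0$ and times $\bar t\sim t_*$ such that:*

*(a) For every $c<1$, $\ \sup_{t\le ct_*}|\mathscr R(t)-\mathscr R_{\rm low}(t)-\mathscr R_{\rm high}|\to0$.*

*(b) For large $d$, $\ \mathscr R(\bar t)\le\mathscr R_{\rm low}(\infty)+\mathscr R_{\rm high}-c_0$.*

*(c) $\mathsf P(|\langle u(\bar t),u_*\rangle|\ge c_0)=d^{-(\alpha+k-1)/2+o(1)}$, and $\mathsf E\|u(\bar t)-u(0)\|^2=o(1/d)$.*

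With a frozen first layer, the last plateau in (a) would persist until times of order $\varepsilon d^k$. This exceeds $t_*$ by a factor of order $d^{(k+1-\alpha)/2}(\log d)^{(k-1)/2}$.

**Theorem 2** (The entire learning curve). *Assume $\alpha>2$, A1, A2 and $\sigma_{k+1}=0$. Suppose that $\varphi-w_*\sigma$ is a polynomial of degree less than $k$, for some $w_*\ne0$. Then there are times $t_d\sim t_*$ such that, with $\nu=(\alpha+k-1)/(k-1)$,*
$$\sup_{t\ge0}\left|\mathscr R(t)-\mathscr R_{\rm low}(t)-\frac{\mathscr R_{\rm high}}{\big(1+d^{\,\nu(t/t_d-1)}\big)^2}\right|\longrightarrow0.\tag{4}$$

**Remark 2.1.** For ReLU, softplus and GELU, $\sigma''$ is even and has a positive Fourier transform. For tanh and the sigmoid, the same holds for $\sigma'$. Since $\sqrt{j!}\,\sigma_j$ is the Gaussian mean of $\sigma^{(j)}$, the coefficients of degree at least two are nonzero for exactly one parity. Theorem 2 therefore applies to these activations with $\varphi=\sigma$, for every $\alpha>2$. The risk falls from $\mathscr R_{\rm high}$ to zero within a window of order $t_*/\log d$.

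To describe plateaus in general, let $\psi_s=\sum_j\sigma_js^j\mathrm{He}_j$. This is a neuron with overlap $s$, averaged over the directions orthogonal to $u_*$. Let $S=(s_i,n_i)_i$ be a finite, possibly empty, list of distinct nodes $s_i\in[-1,1]$ with multiplicities $n_i\ge1$. Put
$$\mathscr R_S=\tfrac12\,\mathrm{dist}_{L^2}\big(\varphi,\ \mathrm{span}\{\partial_s^n\psi_{s_i}:n<n_i\}\big)^2.$$
A node at $0$ contributes the polynomials of degree below its multiplicity. Call $S$ *critical* if $\partial_{s_i}\mathscr R_S=0$ whenever $s_i\notin\{0,\pm1\}$. Let $\mathcal L=\{0\}\cup\{\mathscr R_S:S\text{ critical}\}$. This set depends only on $\sigma$ and $\varphi$.

**Theorem 3** (Plateau levels). *Assume A1, and that $0<|\sigma_j|\le C\varrho^j$ for some $\varrho<1$ and all $j$. Then $\mathcal L$ has finitely many points above any positive level. For every $\alpha\ge0$ and $\xi>0$, there is a constant $C'$ such that, for large $d$,*
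$$\int_\varepsilon^\infty\mathbf 1\{\mathrm{dist}(\mathscr R(t),\mathcal L)\ge\xi\}\,\frac{\mathrm dt}t\le C'.$$

Thus the risk, plotted against $\log t/\log d$, is asymptotically a staircase with levels in $\mathcal L$, after $t_*$ as well as before. An admissible activation is $\sin+\cos$. The proof is in Appendix C.

## 3 Further related work

The model and the question come from [BMZ23], which builds on the mean-field theory of [MMN18, CB18]. The homogeneous system $\dot b=s^k$, $\dot s=kbs^{k-1}$ that drives the escape, and its conserved quantity, appear in their analysis of a simplified model. The closest rigorous work is by Gerbelot and Mourrat [GM26]. At $d=\infty$, they establish the predicted thresholds for degrees zero and one and approximate the onset of the quadratic phase. They also observe numerically that a small fraction of neurons grows. Our limit is different, and our theorems neither prove nor refute the conjecture of [BMZ23].

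The kernel staircase is due to [GMMM21, GMY22]. Conditions for lazy training are given in [COB19, BL23], and a phase diagram in terms of the width in [LXMZ21]. Kumar et al. [KBGP24] interpret grokking as a delayed exit from the lazy regime, and Lyu et al. [L+24] prove such an exit under weight decay. To our knowledge, the critical degree, the exit time (3) and the curve (4) are new.

Polynomially long escapes from the equator were analyzed in [BGJ21]. The idea that the best-initialized neurons escape first is familiar from [LMZ20, RNWL25]. Gegenbauer reductions of mean-field dynamics are used in [M+23], and finite-width approximation over long times is studied in [M+23, GWB25]. Zhou et al. [ZXDF26] prove a three-stage decrease of the risk for orthogonal teachers, under a modified flow with weight decay.

The proof of Theorem 3 adapts the idea of generalized critical values [KOS00] and combines it with the annihilating polynomial of Prony's method.

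## 4 The large-network limit in finite dimension

Set
$$h=d^{-1/2},\quad\delta=\varepsilon^{1/2}=h^\alpha,\quad \tau=t/\delta,\quad b=\delta a,\quad s=\langle u,u_*\rangle.$$
A dot denotes $\mathrm d/\mathrm d\tau$. Let $Q_j$ be the Gegenbauer polynomials of $\mathbb S^{d-1}$, normalized by $Q_j(1)=1$. Define $U_j,V_j$ by
$$U(s)=\sum_n\sigma_n^2s^n=\sum_jU_jQ_j(s),\qquad V(s)=\sum_n\sigma_n\varphi_ns^n=\sum_jV_jQ_j(s),$$
and put
$$M_j=\delta^{-1}\mathsf E[bQ_j(s)],\qquad p_j=V_j-U_jM_j,\qquad P=\sum_jp_jQ_j.$$

**Proposition 1** (Reduction to the plane). *Under A1, the flow (1) has a unique global solution, and $\Psi_t(u)=P(\langle u,u_*\rangle)$. Moreover,*
$$\dot b=P(s),\qquad\dot s=b(1-s^2)P'(s),\qquad |P|+\sqrt{1-s^2}\,|P'|\le C,\tag{5}$$
$$\mathscr R=\tfrac12\|\varphi\|^2-\sum_jV_jM_j+\tfrac12\sum_jU_jM_j^2,\qquad\dot{\mathscr R}=-\delta^{-1}\mathsf E\big[P^2+b^2(1-s^2)P'^2\big].\tag{6}$$
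*We have $U_j\ge0$, $U_j\to\sigma_j^2$ and $V_j\to\sigma_j\varphi_j$. Under A2, $U_j=V_j=0$ whenever $\sigma_j=0$. For all $N\geq0$,*
$$\sum_{j>N}(U_j+|V_j|)Q_j'(1)\le\sum_{n>N}n(\sigma_n^2+|\sigma_n\varphi_n|).\tag{7}$$

**Lemma 1.** *On $[-1,1]$ we have $|Q_j|\le1$ and $|Q_j'|\le Q_j'(1)$, with $Q_j'(1)\ge j$. Fix $n\ge0$ and $r<1$. For large $d$,*
$$|Q_j^{(i)}(s)|\le C(|s|+h)^{n-i}\qquad(j\ge n,\ i\le2,\ |s|\le r).\tag{8}$$
*For $i=0$ this holds on all of $[-1,1]$. For fixed $j$, $Q_j(s)\to s^j$ coefficientwise. The coefficients of $Y\mapsto h^{-k}Q_k(hY)$ are within $O(h^2)$ of those of the monic Hermite polynomial $H=\sqrt{k!}\,\mathrm{He}_k$.*

Both are proved in Appendix A. Truncating the series by means of (7) gives two consequences under A2. If the $M_j$ with $\sigma_j\ne0$ are uniformly bounded, then
$$\mathscr R=\tfrac12\sum_j(\varphi_j-\sigma_jM_j)^2+o(1).\tag{9}$$
If the $M_j$ with $j\ge k$ are uniformly bounded, then $\sum_{j\ge k}|p_j|\le C$ and
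$$\sum_{j\ge k}p_jQ_j(s)=\sum_{j\ge k}\sigma_j(\varphi_j-\sigma_jM_j)s^j+o(1).\tag{10}$$
The last error is small in $C^1[-1,1]$, and in $C^2$ on compact subsets of $(-1,1)$.

## 5 Timescales hierarchy in the joint limit

We now assume $\alpha>2$ and A1–A3, so $k\geq 2$. Under the hypotheses of Theorem 2, A3 holds with $s_\pm=\pm1$. Changing the signs of $\varphi$ and $a$ if needed, we assume $v:=\sigma_k\varphi_k>0$. The lemmas of this section are proved in Appendix B.

### 5.1 Bulk and tail

Let $J=\{j<k:\sigma_j\ne0\}$, which contains $k-2$ by A2. The other $p_j$ with $j<k$ vanish identically. Set
$$\ell=\max J,\quad\gamma=\alpha-1-\ell>0,\quad T=h^{1-k},\quad\Lambda=\sqrt{\log d},\quad y_*=\sqrt{\alpha+k-1}\,\Lambda.$$
Label each neuron by $y=s(0)/h$, and introduce the clock
$$\theta(\tau)=\frac1T\int_0^\tau p_k,\qquad \theta_*=\frac{I_k}{\sqrt k}\,y_*^{1-k},\qquad\tau_*=\frac{T\theta_*}v=\frac{t_*}\delta.$$

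The following heuristic explains these definitions. Once the low degrees are fitted, $P(s)\approx p_ks^k$ for $h\ll|s|\ll1$. A neuron with label $y$ then escapes at clock time about $I_kk^{-1/2}|y|^{1-k}$. Afterwards $|b|$ grows linearly in $\tau$, so a mass of about $\delta/T=e^{-y_*^2/2}$ suffices to change the risk.

Fix $\eta\in(0,1/4)$ such that $\beta:=2\eta(\alpha+k-1)\le\frac12\min(\gamma,1)$. Put $y_1=(1-\eta)y_*$. The *bulk* is $\mathcal B=\{|y|\le y_1\}$, and the *tail* is $\{y_1<|y|\le\log d\}$. The spherical cap bound $\mathsf P(|y|>z)\le2e^{-z^2/2}$ gives
$$\delta^{-1}\mathsf P(\mathcal B^c)\le2g_*,\qquad g_*:=h^{-\beta}/T\le h^{1/2}.\tag{11}$$
We only consider $\tau\le T$, so (5) bounds $b,\dot b,\dot s$ polynomially in $d$. Neurons with $|y|>\log d$ therefore contribute less than any power of $h$ to the averages below, and we absorb them into the error terms.

Define the weight and the activity of the neurons outside the bulk, and the bilinear form of the bulk:
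$$W=\delta^{-1}\mathsf E[|b|;\mathcal B^c],\qquad g=\delta^{-1}\mathsf E[|\dot b|+|b\dot s|;\mathcal B^c],$$
$$\mathcal E(f_1,f_2)=\mathsf E\big[f_1(s)f_2(s)+b^2(1-s^2)f_1'(s)f_2'(s);\mathcal B\big].$$
Differentiating $M_j$ gives
$$\dot p_j=-U_j\big(\delta^{-1}\mathcal E(P,Q_j)+g_j\big),\qquad|g_j|\le(1+Q_j'(1))\,g.\tag{12}$$
We will show that every bulk neuron satisfies
$$|b|\le Ch\Lambda^{-1}[y]^C,\qquad|s-hy|\le Ch\Lambda^{-2}[y]^C.\tag{13}$$

**Lemma 2.** *Whenever (13) holds,*
$$\mathcal E(Q_i,Q_j)=h^{i+j}\big(j!\,\mathbf 1_{i=j}+O(\Lambda^{-2})\big)\qquad(i,j\le k),\tag{14}$$
*and $|\mathcal E(Q_i,Q_j)|\le Ch^{i\wedge(k+1)+j\wedge(k+1)}$ for all $i,j$. The bulk contributes $O(\Lambda^{-1})$ to $M_j$, uniformly in $j\ge k$. In particular, $\sup_{j\ge k}|M_j|\le W+o(1)$.*

### 5.2 First time scales: kernel components

For $j\in J$, put $x_j=h^jp_j$ and $\lambda_j=j!\,U_jh^{2j}/\delta$. Write $|x|=\max_{j\in J}|x_j|$. For large $d$, the smallest of these rates is $\lambda_\ell$.

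**Lemma 3.** *Suppose that (13), $W\le C$ and $g\le Cg_*$ hold on $[0,\tau]$. Then*
$$|x(\tau)|\le Ce^{-\lambda_\ell\tau/2}+C\Lambda^{-2}h^k,\qquad\int_0^\tau|x|\le Ch^{1+\gamma}+Ch^k\tau,\tag{15}$$
$$p_j(\tau)=p_j(0)e^{-\lambda_j\tau}+O(\Lambda^{-2})\qquad(j\in J).\tag{16}$$

Let $\tau_1=(\log d)^2/\lambda_\ell$. Note that $\tau_1/T\le Ch^{1+\gamma}(\log d)^2$.

**Lemma 4.** *On $[0,\tau_1]$, every bulk or tail neuron satisfies $|b|+|s-hy|\le h^{1+\gamma/2}$. The hypotheses of Lemma 3 hold there, and $W=o(1)$.*

### 5.3 Second time scale: escape of the tail

We treat the two theorems together, using a threshold $w_0$ and a factor $\kappa$.

* *Case I (Theorem 1).* The threshold $w_0\le1$ is a small constant, chosen last, and $\kappa=1$. The constants in Lemmas 5–8 do not depend on $w_0$.
* *Case II (Theorem 2).* The threshold $w_0\in(w_*/2,w_*)$ is arbitrary, and $\kappa=1-W/w_*$. Constants may depend on $w_0$.

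The distance between the series in (10) and $\kappa V_{\ge k}$ is controlled by
$$\Delta=\sum_{j\ge k}j\,\big|\sigma_j(\varphi_j-\sigma_jM_j)-\kappa\sigma_j\varphi_j\big|.$$
For a small constant $\Delta_0$, let $\bar\tau$ be the first time after $\tau_1/2$ at which one of the following conditions fails:

* **(B1)** $W<w_0$ and $\theta<(1+\eta)\theta_*$.
* **(B2)** $\sup_{j\ge k}|M_j|<w_0+1$ and $\Delta<\Delta_0$.
* **(B3)** $|x|<\Lambda^{-3/2}h^k$.

Lemmas 2–4 show that $\bar\tau>\tau_1$, and that $p_k=v+o(1)$ on $[0,\tau_1]$. For small $\Delta_0$, (B2) gives $p_k\asymp1$. Hence $\theta$ is increasing and $\bar\tau\le C\tau_*\le T$.

The substitution $s\to-s$, $b\to(-1)^kb$, $P(s)\to(-1)^kP(-s)$ preserves (5) and $p_k$. It therefore suffices to describe the side $s>0$.

**Lemma 5** (Shape of $P$). *If $\Delta_0$ is small enough, the following hold on $[\tau_1/2,\bar\tau]$. For $s=hY$ with $|s|\le1/2$, and $i\le2$,*
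$$\frac{P^{(i)}(s)}{p_kh^{k-i}}=H^{(i)}(Y)+O\big(\Lambda^{-3/2}[Y]^{k-1-i}+h[Y]^{k+1-i}\big).\tag{17}$$
*There is a fixed closed interval $K_+\subset(0,1]$ of positive length, containing $s_+$, such that:*

* *$P\asymp s^k$ and $P'\asymp s^{k-1}$ on $[hy_1/2,\min K_+]$.*
* *$P\ge c$ and $V_{\ge k}\ge c$ on $K_+$.*
* *If $s_+=1$, then $P'\ge c$ on $K_+$.*
* *If $s_+<1$, then $K_+\subset(0,1)$, $P''\le-c$ on $K_+$, and $P'(\max K_+)<0$.*

**Lemma 6** (The bulk stays in place). *The bounds (13) hold on $[0,\bar\tau]$. On $[\tau_1/2,\bar\tau]$, bulk neurons also satisfy $|\dot b|+|\dot s|\le Ch[y]^k/T$.*

A tail neuron is called *trapped* once it has entered $K_+$ or its counterpart $K_-$. Put $\Gamma=\sup_{[\tau_1,\bar\tau]}\sum_j|\dot p_j|$, which is finite by (5) and (7).

**Lemma 7** (The tail escapes). *There is a constant $I_k'$ such that, with*
$$\vartheta(y)=k^{-1/2}y^{1-k}(I_k+I_k'y^{-2}),$$
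*every tail neuron has the following properties on $[0,\bar\tau]$.*

*(a) If $\theta\le(1-C\Lambda^{-5/2})\vartheta(|y|)$, then $|s|<h^{1/2}$. If $\theta\ge(1+C\Lambda^{-5/2})\vartheta(|y|)$, the neuron is trapped.*

*(b) Until it is trapped, $|b|\le C$. Afterwards it stays in $K_\pm$, with $bV_{\ge k}(s)\ge c|b|$ and $\frac{\mathrm d}{\mathrm d\tau}|b|=|P(s)|\asymp1$.*

*(c) Once it is trapped, $1-|s|\le Ce^{-cb^2}$ if $|s_\pm|=1$, and $|b\dot s|\le C+C\Gamma|b|$ if $|s_\pm|<1$.*

Let $\bar g=\sup_{[0,\bar\tau]}g$. The next estimate closes the feedback loop. Its constant is independent of $d$, although the rates $\lambda_j$ span many powers of $d$.

**Lemma 8.** $\Gamma\le C(\bar g+1/T)$.

**Proposition 2.** *The hypotheses of Lemma 3 hold on $[0,\bar\tau]$, and the condition that fails at $\bar\tau$ is (B1). In Case II, $\Delta=o(1)$ on $[0,\bar\tau]$.*

*Proof.* Lemma 7 and (11) give $\bar g\le Cg_*+Cw_0\Gamma$. In Case II the last term is absent. In Case I it is absorbed by Lemma 8, if $w_0$ is small enough. Thus $\bar g\le Cg_*$, Lemma 3 applies, and (15) improves (B3).

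Lemma 2 improves the first part of (B2). In Case I it also gives $\Delta\le U'(1)(w_0+o(1))$, which is below $\Delta_0/2$ for small $w_0$.

In Case II, $\Delta=\sum_{j\ge k}j\sigma_j^2|M_j-W|$, and only indices $j\equiv k\pmod2$ contribute. For such a $j$, a trapped neuron has $bQ_j(s)=|b|Q_j(|s|)$ and $|b|(1-|s|)\le C$. An untrapped tail neuron has $|b|\le C$. Hence $|M_j-W|\le C_jg_*+o(1)$, and dominated convergence gives $\Delta=o(1)$. ∎

### 5.4 Third time scale: the drop

Let $\bar\Phi$ be the standard Gaussian tail function. For $\theta_*/2\le\theta\le(1+\eta)\theta_*$, define
$$\mathfrak m(\theta)=\bar\Phi(\vartheta^{-1}(\theta)),\qquad F(\theta)=\frac T\delta\int_{\theta_*/2}^\theta\mathfrak m,$$
and set $F=0$ for smaller $\theta$. Here $\vartheta^{-1}$ is the large branch of the inverse. It satisfies $\vartheta^{-1}(\theta)\sim y_*(\theta_*/\theta)^{1/(k-1)}$, which exceeds $y_1$ by a constant factor.

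On $|y|\le\log d$, the density of $y$ is $1+o(1)$ times the Gaussian density. For $z\asymp\Lambda$, changing $z$ by a factor $1+O(\Lambda^{-5/2})$ changes $\bar\Phi(z)$ by a factor $1+o(1)$. By Lemma 7(a), the trapped mass on each side is therefore $(1+o(1))\mathfrak m(\theta)$. Moreover,
$$\frac T\delta\,\mathfrak m(\theta)=\exp\Big\{\frac{y_*^2}2\Big(1-(\theta_*/\theta)^{2/(k-1)}+o(1)\Big)\Big\}.\tag{18}$$
Thus $F(c\theta_*)$ tends to $0$ for $c<1$, and to $\infty$ for $1<c\le1+\eta$. Finally, Lemma 7(b) and (11) give
$$W(\tau)=\delta^{-1}\int_0^\tau\mathsf E\big[|P(s)|;\text{trapped}\big]+O(g_*).\tag{19}$$
By Lemma 7(a) and (18), the times with $\theta\le\theta_*/2$ contribute $o(1)$ to this expression.

**Proof of Theorem 1.** Since $\mathrm d\tau=T\,\mathrm d\theta/p_k$, (19) gives
$$cF(\theta)-o(1)\le W\le CF(\theta)+o(1).$$
As $W\le w_0$, the clock cannot reach $(1+\eta)\theta_*$. By Proposition 2, $W(\bar\tau)=w_0$, and hence $\theta(\bar\tau)\sim\theta_*$.

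For each $c<1$, we have $W=o(1)$ while $\theta\le c\theta_*$, and so $p_k=v+o(1)$ there. Since $p_k\asymp1$ throughout, $\theta/\theta_*=\tau/\tau_*+o(1)$ on $[0,\bar\tau]$. In particular, $\bar t:=\delta\bar\tau\sim t_*$.

By (16), the $M_j$ with $j\in J$ are bounded. Initially $M_j=0$ for $j\ge1$, so $p_j(0)=\sigma_j\bar\varphi_j+o(1)$. Equations (9) and (16) now give
$$\mathscr R(t)=\mathscr R_{\rm low}(t)+\tfrac12\sum_{j\ge k}(\varphi_j-\sigma_jM_j)^2+o(1)\qquad(t\le\bar t).\tag{20}$$
The argument so far applies in both cases. Part (a) follows from $\sup_{j\ge k}|M_j|\le W+o(1)$.

At time $\bar t$ we have $\mathscr R_{\rm low}(\bar t)=\mathscr R_{\rm low}(\infty)+o(1)$. Lemmas 2 and 7(b) give
$$\sum_{j\ge k}\sigma_j\varphi_jM_j=\delta^{-1}\mathsf E[bV_{\ge k}(s);\text{trapped}]+o(1)\ge cw_0-o(1),$$
while $\sum_{j\ge k}\sigma_j^2M_j^2\le Cw_0^2+o(1)$. Taking $w_0$ small proves (b).

Decrease $c_0$ so that $|s|\ge c_0$ on $K_\pm$. Lemma 7(a) and (18) then give the first claim of (c). Each $u$ moves along a meridian through $u_*$, so $\|u-u(0)\|\le2|s-hy|$ in the bulk. The second claim follows from (13) and $\mathsf P(\mathcal B^c)=o(h^2)$. ∎

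**Proof of Theorem 2.** Put $\bar U=\sum_{j\ge k}\sigma_j^2$. Since $\Delta=o(1)$, we have $p_k=\kappa w_*\sigma_k^2+o(1)$. For trapped neurons,
$$|P(s)|=\kappa w_*\bar U+o(1)+O(1-|s|).$$
By Lemma 7, the time integral of $1-|s|$ after trapping is bounded. Thus (19) yields
$$\frac W{w_*}=w+o(1),\qquad w(\tau):=\frac{2\bar U}{w_*\sigma_k^2}F(\theta(\tau)).$$

Differentiating the definition of $\mathfrak m$ gives
$$(\log\mathfrak m)'(\theta)\sim\frac{\vartheta^{-1}(\theta)^2}{(k-1)\theta}.$$
This is at least $c\log d/\theta_*$ throughout, and it is asymptotic to $\nu\log d/\theta_*$ when $\theta\sim\theta_*$. The integral defining $F$ is therefore concentrated near its upper endpoint, and $(\log F)'\sim\nu\log d/\theta_*$ when $\theta\sim\theta_*$.

If $w$ is bounded below, then $\theta\sim\theta_*$. On that range,
$$\dot w=w\,(\log F)'(\theta)\,\frac{p_k}T=\frac{\nu\log d}{\tau_*}\,w\,(1-w+o(1)).$$
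Define $t_d$ as the first time $t$ at which $w=1/2$. It does not depend on $w_0$, and $t_d\sim t_*$. Integrating the last equation, and using monotonicity where $w$ is small, we find
$$1-w=\big(1+d^{\,\nu(t/t_d-1)}\big)^{-1}+o(1)\qquad\text{on }[0,\bar t].$$

The second term in (20) equals $(1-w)^2\mathscr R_{\rm high}+o(1)$. This proves (4) on $[0,\bar t]$.

The network has no Hermite component of degree $j$ if $\sigma_j=0$, so $\mathscr R\geq\mathscr R_{\rm low}(\infty)$ at all times. After $\bar t$, the risk and its proposed approximation are both nonincreasing. Both therefore lie between $\mathscr R_{\rm low}(\infty)$ and $\mathscr R_{\rm low}(\infty)+(1-w_0/w_*)^2\mathscr R_{\rm high}+o(1)$. Letting $w_0\uparrow w_*$ completes the proof. ∎

## 6 Discussion

**The exponents of the canonical learning order.** If no $\sigma_j$ vanishes, the critical degree equals $k$ for $k<\alpha\le k+1$. On this interval $t_*=\varepsilon^{\chi+o(1)}$, with $\chi=\frac12-\frac{k-1}{2\alpha}$. The exponent $\chi$ runs from $1/(2k)$ to $1/(k+1)$. These are the exponents that [BMZ23] assign to the location and to the width of the $k$-th transition. Here they appear at the two boundaries of the $k$-th phase.

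**The role of the learning rate.** Accelerating the second layer can delay learning. For a ReLU neuron, the total training time is $d^{-1+o(1)}$ at $\alpha=3$, and $d^{-(\alpha-3)/2+o(1)}$ for $3<\alpha\le5$. As soon as $\alpha>3$, the kernel removes the quadratic component before the first layer can use it. The neurons must then escape using the weaker quartic signal.

**Implicit bias in parameter space.** In the scenario of [BMZ23], alignments with $u_*$ remain small. In our regime there are two populations. Almost all neurons move by $o(d^{-1/2})$ and fit the low degrees. A polynomially small fraction reaches alignment of order one and carries everything above.

**Open problems.** For a general link, we do not know which levels of $\mathcal L$ are visited after $t_*$, or for how long. Theorem 1(c) also suggests that polynomial width suffices to observe the transition, but we have not proved this.

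## References

[AH12] K. Atkinson, W. Han. *Spherical Harmonics and Approximations on the Unit Sphere*. Springer, 2012.

[BGJ21] G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.

[BL23] E. Boix-Adserà, E. Littwin. Tight conditions for when the NTK approximation is valid. *TMLR*, 2023.

[BMZ23] R. Berthier, A. Montanari, K. Zhou. Learning time-scales in two-layers neural networks. arXiv:2303.00055.

[CB18] L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

[COB19] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

[FA00] K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 2000.

[GM26] C. Gerbelot, J.-C. Mourrat. Singular perturbations and hierarchical learning in two-layer neural networks. arXiv:2607.10869.

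[GMMM21] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

[GMY22] N. Ghosh, S. Mei, B. Yu. The three stages of learning dynamics in high-dimensional kernel methods. *ICLR*, 2022.

[GWB25] M. Glasgow, D. Wu, J. Bruna. Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. arXiv:2504.13110.

[KBGP24] T. Kumar, B. Bordelon, S. Gershman, C. Pehlevan. Grokking as the transition from lazy to rich training dynamics. arXiv:2310.06110.

[KOS00] K. Kurdyka, P. Orro, S. Simon. Semialgebraic Sard theorem for generalized critical values. *J. Differential Geom.*, 2000.

[L+24] K. Lyu et al. Dichotomy of early and late phase implicit biases can provably induce grokking. *ICLR*, 2024.

[LMZ20] Y. Li, T. Ma, H. Zhang. Learning over-parametrized two-layer neural networks beyond NTK. *COLT*, 2020.

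[LXMZ21] T. Luo, Z.-Q. J. Xu, Z. Ma, Y. Zhang. Phase diagram for two-layer ReLU neural networks at infinite-width limit. arXiv:2007.07497.

[M+23] A. Mahankali et al. Beyond NTK with vanilla gradient descent. arXiv:2306.16361.

[MMN18] S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS*, 2018.

[RNWL25] Y. Ren, E. Nichani, D. Wu, J. D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983.

[SS72] J. Souček, V. Souček. Morse–Sard theorem for real-analytic functions. *Comment. Math. Univ. Carolin.*, 1972.

[SS95] D. Saad, S. Solla. On-line learning in soft committee machines. *Phys. Rev. E*, 1995.

[ZXDF26] M. Zhou, W. Xu, S. S. Du, M. Fazel. Learning orthogonal multi-index models beyond small initialization. arXiv:2609.10879.

## A Appendix to Section 4

We use the following classical facts [AH12, Chapter 2].

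* The $Q_j(s(0))$ are orthogonal, and $\mathsf E[Q_j(s(0))^2]=j!\,h^{2j}(1+O(h^2))$ for fixed $j$.
* Averaging $Q_j(\langle u,u'\rangle)$ over the rotations of $u'$ that fix $u_*$ gives $Q_j(s)Q_j(s')$.
* $(2j+d-2)\,sQ_j=(j+d-2)Q_{j+1}+jQ_{j-1}$.
* $Q_j'$ equals $j(j+d-2)/(d-1)$ times the polynomial $Q_{j-1}$ in dimension $d+2$.
* $Q_j(s)=\mathbb E[z^j]$, where $z=s+\mathrm i\sqrt{1-s^2}\,\zeta$ and $\zeta$ is a coordinate of a uniform point of $\mathbb S^{d-2}$.

### A.1 Proof of Lemma 1

The first bounds follow from $|z|\le1$ and the formula for $Q_j'$. For $|s|\le r$, $j\ge n$ and $i\le2$,
$$|\partial_s^iz^j|\le C\sum_{l\le i\wedge j}j^l|z|^{j-l}\le C|z|^{(n-i)_+}(1-|z|)^{-i}.$$
We have $|z|\le|s|+|\zeta|$ and $1-|z|^2=(1-s^2)(1-\zeta^2)$. For large $d$, $\mathbb E(1-\zeta^2)^{-4}\le C$, and $\mathbb E\zeta^{2l}=(2l-1)!!\,h^{2l}(1+O(h^2))$ for fixed $l$. Cauchy–Schwarz gives (8). The statements about coefficients follow from the binomial expansion of $\mathbb E[z^j]$. ∎

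### A.2 Proof of Proposition 1

Hermite orthogonality gives $\Psi_t(u)=V(\langle u,u_*\rangle)-\mathsf E[a'U(\langle u,u'\rangle)]$, where $(a',u')$ is an independent neuron. The first two spherical derivatives of $\langle u,u'\rangle^n$ are bounded by $Cn$. By A1, the vector field is therefore Lipschitz as long as $a$ is bounded, and Picard iteration gives a unique local solution.

The chain rule gives $\partial_t\mathscr R=-\mathsf E[\varepsilon(\partial_ta)^2+\|\partial_tu\|^2]$. By Cauchy–Schwarz, $\Psi_t$ is bounded by $\sqrt{2\mathscr R(0)}\,\|\sigma\|$, and its spherical gradient by $\sqrt{2\mathscr R(0)}\,\|\sigma'\|$. Hence the solution is global. By uniqueness, its law is invariant under the orthogonal maps that fix $u_*$. The averaging formula now gives (5) and (6).

The recurrence gives $s^n=\sum_jc_{nj}Q_j(s)$ with $c_{nj}\ge0$, where the sum is over $j\le n$ of the same parity as $n$. It also gives $c_{nj}\to\mathbf 1_{n=j}$. Evaluating this identity and its derivative at $s=1$, we get $\sum_jc_{nj}=1$ and $\sum_jc_{nj}Q_j'(1)=n$. The remaining claims follow from $U_j=\sum_n\sigma_n^2c_{nj}$ and $V_j=\sum_n\sigma_n\varphi_nc_{nj}$. ∎

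## B Appendix to Section 5

### B.1 Proof of Lemma 2

Every moment of $y$ is bounded uniformly in $d$. For $i,j\le k$, (8) and (13) show that the integrand of $\mathcal E(Q_i,Q_j)$ differs from $Q_i(hy)Q_j(hy)$ by at most $Ch^{i+j}\Lambda^{-2}[y]^C$. By Cauchy–Schwarz,
$$\mathsf E[|Q_i(hy)Q_j(hy)|;\mathcal B^c]\le Ch^{i+j}\mathsf P(\mathcal B^c)^{1/2}.$$
Orthogonality gives (14). The bound for general $i,j$ follows directly from (8) and (13). For $j\ge k$, the bulk contributes to $M_j$ at most
$$C\delta^{-1}\mathsf E[|b|(|s|+h)^k;\mathcal B]\le Ch^{k+1-\alpha}\Lambda^{-1},$$
and $\alpha\le k+1$. ∎

### B.2 Proof of Lemma 3

Lemma 2 and $W\le C$ give $\sum_{j\ge k}|p_j|\le C$. For $j\in J$, we have $\delta h^{-j}g\le Ch^{k+\gamma-\beta}\le Ch^{k+\gamma/2}$. Substituting Lemma 2 in (12) therefore gives
$$\dot x_j=-\lambda_j\big[x_j+O(\Lambda^{-2})(|x|+h^k)\big].\tag{21}$$

Consider the barrier $\bar x=C_1e^{-\lambda_\ell\tau/2}+C_2\Lambda^{-2}h^k$, with $C_1>|x(0)|$ and $C_2$ large. At a first time when some $|x_j|$ equals $\bar x$, (21) gives
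$$\tfrac{\mathrm d}{\mathrm d\tau}|x_j|\le-\tfrac34\lambda_j\bar x<\dot{\bar x},$$
which is impossible. This proves the first bound in (15).

For the second bound, divide the differential inequality for $|x_j|$ by $\lambda_j$, integrate, and sum over $j$. The initial terms satisfy $|x_j(0)|/\lambda_j\le C\delta h^{-j}\le Ch^{1+\gamma}$.

Finally, Lemma 2 gives $|x|\le C\mathcal E(P,P)^{1/2}+Ch^k$, and (6) gives $\int_0^\infty\mathcal E(P,P)\le C\delta$. Duhamel's formula for (21) and Cauchy–Schwarz yield
$$|p_j(\tau)-p_j(0)e^{-\lambda_j\tau}|\le C\Lambda^{-2}h^{-j}\big((\lambda_j\delta)^{1/2}+h^k\big)\le C\Lambda^{-2}.\qquad∎$$

### B.3 Proof of Lemma 4

The displacement bound holds strictly at time $0$. As long as it holds, so does (13), and (5) and (11) give $W+g\le Cg_*$. Thus Lemma 3 applies. By (8), bulk and tail neurons satisfy
$$|\dot b|+|\dot s|\le|P(s)|+h|P'(s)|\le C(\log d)^k(|x|+h^k).$$
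Integrate, using (15) and $h^k\tau_1\le h^{1+\gamma}$. This gives
$$|b|+|s-hy|\le C\delta+C(\log d)^kh^{1+\gamma}=o(h^{1+\gamma/2}).$$
By continuity, the bound persists up to $\tau_1$. ∎

### B.4 Proof of Lemma 5

By (8) and (B3), the degrees below $k$ produce the first error term in (17). By (8) and (B2), the degrees above $k$ produce the second. The second term also absorbs the difference between $h^{-k}Q_k(hY)$ and $H(Y)$.

It follows that $P\asymp s^k$ and $P'\asymp s^{k-1}$ on $[hy_1/2,s_1]$, for a small constant $s_1$. This constant need not be changed when $\Delta_0$ is decreased.

By A3, we can choose $K_+$ so that $V_{\ge k}$ has all the asserted properties on $[s_1,\max K_+]$, with strict inequalities. By (10) and (B3), $P-\kappa V_{\ge k}$ is $O(\Delta_0)+o(1)$ in $C^1[-1,1]$. If $s_+<1$, the same holds in $C^2(K_+)$. Since $\kappa$ is bounded below, these properties pass to $P$ for small $\Delta_0$. ∎

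### B.5 Proof of Lemma 6

Lemma 4 gives (13) up to time $\tau_1$. For later times, put $B=b/h$ and $Y=s/h$. Then
$$\frac{\mathrm dB}{\mathrm d\theta}=\frac{P(s)}{p_kh^k},\qquad\frac{\mathrm dY}{\mathrm d\theta}=B(1-s^2)\frac{P'(s)}{p_kh^{k-1}}.\tag{22}$$
Let $\bar Y=\max(|Y|,y_1)$. As long as $\bar Y\le\log d$, (17) gives
$$\Big|\frac{\mathrm dB}{\mathrm d\theta}\Big|\le(1+o(1))\bar Y^k,\qquad\Big|\frac{\mathrm d\bar Y}{\mathrm d\theta}\Big|\le(1+o(1))\,k|B|\bar Y^{k-1}.$$

Divide $B$ and $\bar Y$ by $y_1$, and multiply $\theta$ by $y_1^{k-1}$. By Lemma 4, the rescaled data at $\tau_1$ tend to $(0,1)$. The cooperative system $B'=Y^k$, $Y'=kBY^{k-1}$ conserves $Y^2-kB^2$, so its solution from $(0,1)$ exists until time $I_k/\sqrt k$. By (B1), the rescaled time is at most $(1-\eta^2)I_k/\sqrt k$. Comparison and continuous dependence on the initial data give $|B|+|Y|\le C\Lambda$.

Now $Z=1+|B|+|Y|$ satisfies $|\mathrm dZ/\mathrm d\theta|\le CZ^k\le C\Lambda^{k-1}Z$. Since $\theta\le C\Lambda^{1-k}$, we get $Z\le C[y]$. Substituting this in (22) gives the bound on the velocities; on $[\tau_1/2,\tau_1]$ we use Lemma 4 to bound $Z$. The first equation of (22) then gives $|B|\le C\Lambda^{-1}[y]^k$, and the second gives $|Y-y|\le C\Lambda^{-2}[y]^{2k-1}$. ∎

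### B.6 Proof of Lemma 7

Take $y>0$. After time $\tau_1$, and while $y_1/2\le Y\le h^{-1/2}$, equations (17) and (22) give
$$\frac{\mathrm dB}{\mathrm d\theta}=(1+O(\Lambda^{-5/2}))H(Y),\qquad\frac{\mathrm dY}{\mathrm d\theta}=(1+O(\Lambda^{-5/2}))BH'(Y).$$
In particular, $\mathrm dB/\mathrm d\theta\ge1$. By Lemma 4, at a clock time $O(h^c)$ the neuron is at a point $(B_1,Y_1)$ with $0\le B_1\le h^c$ and $|Y_1-y|\le h^c$. From then on $B$ and $Y$ increase. Dividing the two equations gives
$$B^2=(1+O(\Lambda^{-5/2}))(B_1^2+A(Y)),\qquad A(Y)=2\int_{Y_1}^Y\frac H{H'}.$$
The additional clock time needed to reach $Y=h^{-1/2}$ is therefore
$$(1+O(\Lambda^{-5/2}))\int_{Y_1}^{h^{-1/2}}\frac{\mathrm dY}{H'(Y)\sqrt{B_1^2+A(Y)}}.\tag{23}$$

Since $\mathrm dY/H'=\mathrm dA/(2H)$ and $H\ge1$, dropping $B_1$ changes the integral by at most $B_1$. Extending it to infinity changes it by $O(T^{-1/2})$. For constants $c_1,c_2$,
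$$H'=kY^{k-1}\big(1+c_1Y^{-2}+O(Y^{-4})\big),\qquad \frac H{H'}=\frac Yk\big(1+c_2Y^{-2}+O(Y^{-4})\big).$$
Hence, uniformly in $\xi=Y/Y_1>1$,
$$A(Y)=\frac{Y_1^2(\xi^2-1)}k\Big(1+\frac{c_2}{Y_1^2}\,\frac{2\log\xi}{\xi^2-1}+O(Y_1^{-4})\Big).$$
Substitution shows that (23) equals $(1+O(\Lambda^{-5/2}))\vartheta(y)$ for a suitable constant $I_k'$. The polynomially small errors are absorbed because $\vartheta(y)\ge c(\log d)^{1-k}$.

At $s=h^{1/2}$ we have $b\asymp s$. From there to $\min K_+$, Lemma 5 gives $b\,\mathrm db/\mathrm ds\asymp s$. Thus $b\asymp s$ and $\dot s\asymp s^k$. This stretch takes time $O(T^{1/2})$, that is, clock time $O(T^{-1/2})$. This proves (a), and shows that the neuron enters $K_+$ with $b\asymp1$.

In $K_+$ we have $\dot b=P\asymp1$. The velocity $\dot s$ points inwards at each endpoint other than $s=1$, where it vanishes. This proves (b), and allows us to use $b$ as a time variable.

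If $s_+=1$, then $\mathrm d(1-s)/\mathrm db\le-cb(1-s)$, which gives the first claim of (c). If $s_+<1$, put $q=P'(s)$. Then $\dot q=(\partial_\tau P')(s)+b(1-s^2)P''(s)q$. By (8), $|\partial_\tau P'|\le C\Gamma$ on $K_+$. Hence $\mathrm d|q|/\mathrm db\le C\Gamma-cb|q|$, and so
$$|q|\le Ce^{-cb^2/2}+C\Gamma/b.$$
The second claim follows from $|b\dot s|\le b^2|q|$. ∎

### B.7 Proof of Lemma 8

Write $\tilde g=\bar g+1/T$, and work on $[\tau_1/2,\bar\tau]$. By Lemma 6, Lemma 2 applies. By (17), $|P^{(i)}|\le C(|s|+h)^{k-i}$ in the bulk, for $i\le2$. Equations (7), (8) and (12) give
$$\sum_{j\ge k}|\dot p_j|\le C\delta^{-1}h^{2k}+C\bar g\le C\tilde g.\tag{24}$$

For $i,j\in J$, set $z_j=\delta^{-1}\mathcal E(P,Q_j)$ and $G_{ij}=\mathcal E(Q_i,Q_j)$. Let $\mathsf U=\mathrm{diag}(U_j)_{j\in J}$ and $\mathbf g=(g_j)_{j\in J}$. By (12), it suffices to prove $|z|\le C\tilde g$ after time $\tau_1$. Differentiating, we get
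$$\dot z=-\delta^{-1}G\,\mathsf U(z+\mathbf g)+e,\qquad|e_j|\le C\delta^{-1}h^{k+j}\tilde g.$$
Here $e$ collects two terms. One comes from the variation of the $p_i$ with $i\ge k$, and is bounded by (24). The other comes from the motion of the bulk at fixed $P$, and is bounded by Lemma 6. That lemma also gives $|\dot G_{ij}|\le Ch^{i+j}/T$.

The matrix $G$ need not be diagonally dominant, so we change variables. Factor $G=LDL^\top$, with $L$ unit lower triangular and $D$ diagonal. The corresponding factorization of $(h^{-i-j}G_{ij})$ is a smooth function of that matrix, which is close to $\mathrm{diag}(j!)$ by (14). Therefore
$$D_j\sim j!\,h^{2j},\qquad L_{ji},\,(L^{-1})_{ji}=O(h^{j-i})\quad(j\ge i),\qquad\dot L=O(1/T).$$
In particular, $L=I+O(h)$. The vector $\hat z=L^{-1}z$ satisfies
$$\dot{\hat z}=-\delta^{-1}DL^\top\mathsf U(L\hat z+\mathbf g)+L^{-1}e-L^{-1}\dot L\hat z.$$
We have $|(L^{-1}e)_j|\le C\lambda_j\tilde g$ and $1/T=o(\lambda_\ell)$. Thus
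$$\dot{\hat z}_j=-\lambda_j\big[\hat z_j+o(1)|\hat z|+O(\tilde g)\big].$$
Initially $|\hat z(\tau_1/2)|\le C/\delta$. The barrier argument of B.2 gives
$$|\hat z(\tau)|\le C\delta^{-1}e^{-\lambda_\ell(\tau-\tau_1/2)/2}+C\tilde g.$$
For $\tau\ge\tau_1$, the first term is smaller than any power of $h$. ∎

## C Proof of Theorem 3

For $r\in L^2$, write $P_r(s)=\langle r,\psi_s\rangle$. This function is holomorphic for $|s|<1/\varrho$, and it vanishes identically only if $r=0$.

**Finiteness of the levels.** Suppose $\mathscr R_S\ge\xi$, and let $r$ be the residual of the corresponding projection. Then $\|r\|\le\|\varphi\|$ and $\langle r,\varphi\rangle\ge2\xi$. These conditions define a weakly compact set that does not contain $0$. Weak convergence of $r$ implies locally uniform convergence of $P_r$. By Hurwitz's theorem, the number of zeros of $P_r$ in $[-1,1]$, counted with multiplicity, is bounded on this set. Since $P_r$ vanishes to order at least $n_i$ at $s_i$, only finitely many patterns of multiplicities occur.

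Fix such a pattern, and fix which nodes equal $0$ or $\pm1$. The approximating space is spanned by the successive divided differences of $s\mapsto\psi_s$ at the nodes, repeated according to multiplicity. These are analytic in the nodes, even where nodes collide. They are linearly independent, because the difference of order $n$ has lowest Hermite term $\sigma_n\mathrm{He}_n$. Thus $\mathscr R_S$ extends analytically to a neighborhood of the closed cube of free nodes. A real-analytic function has finitely many critical values on any compact set [SS72]. This proves the first claim.

**Slow motion forces a critical level.** Take any sequence $d\to\infty$ and times $t\ge\varepsilon$ with $t|\partial_t\mathscr R(t)|\to0$. We show that $\mathscr R(t)$ converges to a point of $\mathcal L$ along a subsequence.

The energy identity gives $\varepsilon\mathsf E[a^2]\le Ct$ and $\mathsf E\|u(t)-u(0)\|^2\le Ct$. For fixed $c>0$, the probability $\mathsf P(|s(0)|>c/2)$ is exponentially small in $d$, while $t\ge d^{-\alpha}$. Hence $\mathsf P(|s|>c)\le C_ct$. By Cauchy–Schwarz and (6),
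$$\mathsf E|aP(s)|\to0,\qquad\mathsf E\big[|aP'(s)|;\ c<|s|<1-c\big]\to0.\tag{25}$$

Since $\sum_jU_jM_j^2=\|f_t\|^2\le C$, we may pass to a subsequence along which $M_j\to\mu_j$ for every $j$. Then $\mathsf E[as^n]\to\mu_n$ for every $n$. Put $f_\infty=\sum_j\sigma_j\mu_j\mathrm{He}_j\in L^2$ and $r=\varphi-f_\infty$. The formulas of A.2 and Cauchy–Schwarz give
$$\sum_{j>N}U_j\le\sum_{n>N}\sigma_n^2,\qquad\sum_{j>N}V_j^2/U_j\le\sum_{n>N}\varphi_n^2.$$
Therefore $P\to P_r$ on $[-1,1]$, and $\sum_jV_jM_j\to\langle f_\infty,\varphi\rangle$. As $2\mathscr R=\|\varphi\|^2-\sum_jV_jM_j-\mathsf E[aP(s)]$, we obtain $\mathscr R\to\frac12\langle r,\varphi\rangle$. If $r=0$ we are done, so assume $r\ne0$.

The convergence $P\to P_r$ extends to a complex neighborhood of $[-1,1]$. Indeed, let $R_n$ be the Hermite coefficient tensors of $f_*-f_t$, so that $\sum_n\|R_n\|^2\le C$. For a unit vector $e\perp u_*$,
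$$P(s)=\sum_n\sigma_n\big\langle R_n,(su_*+\sqrt{1-s^2}\,e)^{\otimes n}\big\rangle.$$
By the symmetry $e\to-e$, each term is a polynomial in $s$. For complex $s$ it is bounded by $C\varrho^n(|s|^2+|1-s^2|)^{n/2}$. So the functions $P$ are uniformly bounded near $[-1,1]$, and Vitali's theorem applies.

Let $z$ range over the zeros of $P_r$ in $[-1,1]$, with orders $n_z$. If $z\in\{0,\pm1\}$, set $n_z'=n_z$, and let $q_z$ be the monic polynomial whose roots are the zeros of $P$ in a small disc around $z$. Otherwise set $n_z'=n_z-1$, and use the zeros of $P'$ instead. By Hurwitz's theorem,
$$q:=\prod_zq_z\longrightarrow q_\infty:=\prod_z(s-z)^{n_z'}.$$
On each disc, the quotient $P/q_z$ (or $P'/q_z$) converges uniformly to a nonvanishing function. On the rest of $[-1,1]$, $|P|$ is bounded below. Hence, for some $c>0$,
$$|q|\le C\big(|P|+|P'|\,\mathbf 1_{c<|s|<1-c}\big)\qquad\text{on }[-1,1].$$

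By (25), $\mathsf E|aq(s)|\to0$. So the linear functional $s^n\mapsto\mu_n$ annihilates every polynomial multiple of $q_\infty$. It is therefore a combination of derivatives at the points $z$, which means that
$$f_\infty=\sum_z\sum_{n<n_z'}c_{z,n}\,\partial_s^n\psi_z.$$
Let $S$ consist of the pairs $(z,n_z')$ with $n_z'\ge1$. Since $\langle r,\partial_s^n\psi_z\rangle=0$ for $n<n_z$, the function $f_\infty$ is the projection that defines $\mathscr R_S$. Thus $\mathscr R\to\mathscr R_S$. For a node $z\notin\{0,\pm1\}$, the envelope formula gives
$$\partial_z\mathscr R_S=-\sum_{n<n_z-1}c_{z,n}P_r^{(n+1)}(z)=0.$$
So $S$ is critical.

**Conclusion.** By contraposition, for every $\xi>0$ there is $c>0$ with the following property. For large $d$ and all $t\ge\varepsilon$, $\mathrm{dist}(\mathscr R(t),\mathcal L)\ge\xi$ implies $-t\,\partial_t\mathscr R(t)\ge c$. The integral in the theorem is then at most $\mathscr R(0)/c$, and $\mathscr R(0)$ is bounded uniformly in $d$. ∎
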